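# Monotonicity of Bayesian nonparametric estimates of distinct counts from sketched data: a phase transition at discount 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of distinct symbols in a data stream can only grow as data arrive. This paper asks whether the same is true of its Bayesian nonparametric estimate, when the stream is seen only through hashed counters and is given a Pitman-Yor process prior with discount $\alpha$. The answer changes at $\alpha=1/2$. For $\alpha\le1/2$, every insertion moves the whole posterior distribution upwards, and making the counters more even never lowers the estimated distinct count or missing mass. For $\alpha>1/2$ both properties fail, and the first fails at almost every step: along a random sample from any discrete distribution, the proportion of insertions that strictly lower the estimate tends to one as the sample size and the sketch width grow. We also find the exact worst-case factor by which further data can reduce the estimate. It is finite for every $\alpha$, and asymptotic to $2\log\{1/(1-\alpha)\}$ as $\alpha\to1$.

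***Keywords:*** Bayesian nonparametrics; distinct counts; likelihood ratio order; missing mass; Mittag-Leffler distribution; Pitman-Yor process prior; Schur-concavity; sketch.

## 1 Introduction

### 1.1 Estimation of distinct counts from sketches

Counting the symbols present in a sample, and estimating the probability of those absent from it, are basic tasks in species sampling (Good, 1953). They become harder when the sample is replaced by a sketch. A common sketch hashes each data point into one of $J$ buckets and keeps only the bucket counts $\mathbf c=(c_1,\dots,c_J)$ (Cormode and Muthukrishnan, 2005).

Cai et al. (2018) introduced Bayesian nonparametric (BNP) methods to recover individual frequencies from such counts. Favaro and Sesia (2022) showed that the same counts yield estimators $\tilde{\mathfrak k}(\mathbf c)$ of the number of distinct symbols and $\tilde{\mathfrak p}_0(\mathbf c)$ of the missing mass, under Dirichlet process (DP) and Pitman-Yor process (PYP) priors. Beraha et al. (2023, 2024) developed the approach for wider classes of random measures. Under the PYP the estimators are ratios of $J$-fold sums, and attention has centred on evaluating or approximating them.

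### 1.2 Insertions and transfers

Two qualitative properties might be expected of $\tilde{\mathfrak k}$. First, an *insertion*, which adds one to a counter, should not lower it, because the true count cannot go down. Second, a *transfer*, which moves one unit from $c_i$ to $c_j$ when $c_i\ge c_j+2$, should not lower it either, because even counters suggest many small symbols. The second property is Schur-concavity. Both hold under the DP, where
$$\tilde{\mathfrak k}(\mathbf c)=\sum_{j=1}^J\sum_{i=0}^{c_j-1}\frac{\theta}{\theta+Ji}.$$
Under the PYP the buckets interact, and we know of no previous study of either property.

The closest results concern the positive $\alpha$-stable law underlying the PYP. Its logarithm has a log-concave density exactly when $\alpha\le1/2$ (Simon, 2011; see also Simon, 2016). Its density is hyperbolically completely monotone in the same range (Bosch and Simon, 2016). Ferreira and Simon (2024) study the shape of the related Mittag-Leffler density. Pétréolle and Sokal (2021) prove total positivity for triangular arrays that include the generalized factorial coefficients. These works do not consider sketches or posterior distributions.

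### 1.3 Our contributions

We show that each property holds for all sketches if and only if $\alpha\le1/2$. Above this threshold, an insertion strictly lowers the estimate whenever its bucket is large compared with the median bucket. Most data points fall in such buckets, so the estimate decreases at almost every step, even when the model is correct.

We then give an exact formula for the largest cumulative decrease, over all widths and all pairs of nested sketches. As a by-product, we correct the large-sample formula for the missing mass estimator given by Favaro and Sesia (2022).

The main tool is a one-sided log-concavity property of generalized factorial coefficients, valid for every $\alpha\in(0,1)$.

### 1.4 Organization of the paper

Section 2 recalls the model. Section 3 states the results, Section 4 illustrates them, and Section 5 lists open questions. Appendices A and B contain auxiliary lemmas, and Appendix C contains the proofs.

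## 2 Review of BNP estimation from sketched data

### 2.1 The model under the PYP prior

Fix $\alpha\in(0,1)$ and $\theta>-\alpha$, and put $a=\theta/\alpha$. Let $X_1,\dots,X_n$ be a random sample from $P\sim\mathrm{PYP}(\alpha,\theta)$ with non-atomic base measure $\nu$. Let $K_n$ be the number of distinct symbols in the sample, and $\mathfrak p_{0,n}$ the $P$-mass of the unseen ones.

As in Favaro and Sesia (2022), we condition on a hash function $h$ with $\nu(h^{-1}(j))=1/J$ for $j=1,\dots,J$. Distinct symbols then fall in independent uniform buckets. We observe $\mathbf C_n$, whose $j$-th entry counts the $X_i$ with $h(X_i)=j$. For a nonzero $\mathbf c\in\mathbb N_0^J$ with sum $n$, the estimators are
$$\tilde{\mathfrak k}(\mathbf c)=\mathbb E[K_n\mid \mathbf C_n=\mathbf c],\qquad \tilde{\mathfrak p}_0(\mathbf c)=\mathbb E[\mathfrak p_{0,n}\mid \mathbf C_n=\mathbf c].$$

Write $(t)_{(m)}$ for the rising factorial. A partition of the sample into blocks of sizes $n_1,\dots,n_k$ has probability proportional to $\Gamma(a+k)\prod_i\alpha(1-\alpha)_{(n_i-1)}$. Given the sample, $\mathfrak p_{0,n}\sim\mathrm{Beta}(\theta+\alpha K_n,\,n-\alpha K_n)$ (Pitman, 1996, 2006).

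### 2.2 The posterior distribution

The generalized factorial coefficient $\mathscr C(m,k)$ is the sum of $\prod_i\alpha(1-\alpha)_{(n_i-1)}$ over the partitions of $m$ points into $k$ blocks, with $\mathscr C(0,0)=1$. It satisfies
$$\mathscr C(m+1,k)=(m-k\alpha)\mathscr C(m,k)+\alpha\mathscr C(m,k-1),\qquad \sum_k\mathscr C(m,k)(t)_{(k)}=(\alpha t)_{(m)}.\tag{1}$$
Let $Q_m(x)=\sum_k\mathscr C(m,k)x^k$. Summing over the partitions within each bucket gives
$$\Pr[K_n=k\mid\mathbf C_n=\mathbf c]\ \propto\ \Gamma(a+k)J^{-k}\,[x^k]\prod_{j=1}^JQ_{c_j}(x),\tag{2}$$
where $[x^k]$ extracts the coefficient of $x^k$.

We use a standard Gamma augmentation, which also underlies the integrals in Beraha et al. (2024, Theorem 2). Given the sample, let $Z$ be Gamma with shape $a+K_n$ and rate $J$. Define
$$g_0(x)=e^{-x},\qquad g_m(x)=\frac{e^{-x}Q_m(x)}{x\,\mathscr C(m,1)}\quad(m\ge1),$$
so that $g_m(0)=1$ and $g_1=g_0$. Let $J_+(\mathbf c)$ be the number of nonzero counters. By (2), the posterior density of $Z$ is
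$$\pi_{\mathbf c}(x)\ \propto\ x^{a-1}\prod_{j}e^{-x}Q_{c_j}(x)\ \propto\ x^{a+J_+(\mathbf c)-1}\prod_{j}g_{c_j}(x).\tag{3}$$
Its mean $z(\mathbf c)$ determines both estimators:
$$\theta+\alpha\tilde{\mathfrak k}(\mathbf c)=(\theta+n)\,\tilde{\mathfrak p}_0(\mathbf c)=\alpha J\,z(\mathbf c).\tag{4}$$

Recall that $\pi$ is below $\pi'$ in the *likelihood ratio order* if $\pi'/\pi$ is nondecreasing on the union of the supports. All quantiles, and the means of all nondecreasing functions, are then ordered in the same way.

### 2.3 The Mittag-Leffler density

Let $f_\alpha$ be the density on $(0,\infty)$ with Laplace transform $e^{-u^\alpha}$, and set
$$g(s)=\frac{\Gamma(1-\alpha)}{\alpha}s^{-1-1/\alpha}f_\alpha(s^{-1/\alpha})=\sum_{k\ge0}\frac{\Gamma(1-\alpha)\,(-s)^k}{k!\,\Gamma(1-\alpha-k\alpha)}.\tag{5}$$
This is the Mittag-Leffler density, rescaled so that $g(0)=1$. We use the following classical facts (Zolotarev, 1986; Pitman, 2006).

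- The density $g/\Gamma(1-\alpha)$ has moment $\Gamma(1+z)/\Gamma(1+\alpha z)$ of order $z$, for $\operatorname{Re}z>-1$.
- On $[0,\infty)$, $g$ is positive, and $g$ and its derivatives tend to zero at infinity.
- As $s\to\infty$, $-\log g(s)=O(s^{1/(1-\alpha)})$.

By (5), the slope $\gamma=g'(0)=-\Gamma(1-\alpha)/\Gamma(1-2\alpha)$ is positive exactly when $\alpha>1/2$.

## 3 Monotonicity of the BNP estimators

### 3.1 The case $\alpha\le1/2$

Write $\mathbf c\le\mathbf c'$ for the coordinatewise order and $\mathbf e_j$ for the $j$-th unit vector.

**Theorem 1.** *Let $\alpha\le1/2$, $\theta>-\alpha$ and $J\ge1$.*

*(i) If $\mathbf c\le\mathbf c'$, the posterior distribution of the number of distinct symbols given $\mathbf c$ is below that given $\mathbf c'$ in the likelihood ratio order. In particular, $\tilde{\mathfrak k}(\mathbf c)\le\tilde{\mathfrak k}(\mathbf c')$.*

*(ii) A transfer does not lower $\tilde{\mathfrak k}$, $\tilde{\mathfrak p}_0$, or any posterior moment of $\mathfrak p_{0,n}$ of positive integer order.*

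The proof is in Appendix C.1. Part (i) applies to posterior quantiles as well as to means. For example, if counters are rounded to save memory, evaluating a credible limit at the lower and upper roundings brackets its exact value.

### 3.2 The case $\alpha>1/2$

Let $\operatorname{med}(\mathbf c)$ be the $\lceil J/2\rceil$-th smallest counter.

**Theorem 2.** *Let $\alpha>1/2$ and $\theta>-\alpha$.*

*(i) There is an integer $A$, depending only on $(\alpha,\theta)$, such that for every $J$, every $\mathbf c$ and every $j$,*
$$c_j\ge A\{1+\operatorname{med}(\mathbf c)\}\quad\Longrightarrow\quad\tilde{\mathfrak k}(\mathbf c+\mathbf e_j)<\tilde{\mathfrak k}(\mathbf c).$$

*(ii) For every $J\ge3$ and all large $m$, $\ \tilde{\mathfrak k}(2m,2m,0,\dots,0)<\tilde{\mathfrak k}(3m,m,0,\dots,0)$.*

The proof is in Appendix C.2. Thus monotonicity under insertions fails for every $J\ge2$, and Schur-concavity fails for every $J\ge3$. Because $A$ does not depend on $J$, part (i) also controls entire streams.

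**Corollary 3.** *Let $\alpha>1/2$ and $\theta>-\alpha$. Sketch any $n$ data points, one at a time, through any function $h$ with $J$ buckets. Let $K_n$ be the number of distinct symbols, and $T_n$ the number of data points left after deleting the $\lfloor J/4\rfloor$ most frequent symbols. Among the insertions after the first, all but at most*
$$A\,(K_n+4T_n)$$
*strictly lower $\tilde{\mathfrak k}$.*

*In particular, let the data be i.i.d. from any discrete distribution, and let $J=J_n\to\infty$ at any rate. Then the proportion of the first $n$ insertions that strictly lower $\tilde{\mathfrak k}$ tends to one almost surely.*

The proof is in Appendix C.3. The limiting proportion of decreasing steps is therefore zero for $\alpha\le1/2$ and one for $\alpha>1/2$.

By conditioning on $P$, the corollary covers data drawn from the PYP model itself. There the expected estimate equals $\mathbb E[K_n]$, which increases with $n$. The estimate thus grows through rare upward steps, which on average outweigh all the downward ones.

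### 3.3 The largest possible decrease

The next result shows how far the downward steps can accumulate. Define
$$\kappa_\alpha=\sup_\mu\ \inf_{0<t<1}\ \frac1{1-t}\int\log\frac{g(s)}{t\,g(ts)}\,\mu(\mathrm ds),\tag{6}$$
where $\mu$ ranges over the probability measures on $[0,\infty)$.

**Theorem 4.** *For every $\alpha\in(0,1)$ and $\theta\ge0$,*
$$\sup_{J\ge1}\ \sup_{\mathbf c\le\mathbf c'}\ \frac{\theta+\alpha\tilde{\mathfrak k}(\mathbf c)}{\theta+\alpha\tilde{\mathfrak k}(\mathbf c')}=\kappa_\alpha .$$

The proof is in Appendix C.4. For $\alpha>1/2$ the supremum is approached along sketches whose estimates tend to infinity. Hence the multiplier in
$$\tilde{\mathfrak k}(\mathbf c)\le\kappa_\alpha\tilde{\mathfrak k}(\mathbf c')+(\kappa_\alpha-1)\theta/\alpha$$
cannot be reduced, whatever the additive constant. The extremal sketches $\mathbf c'$ can be produced by repeating symbols already seen, which leaves the true count unchanged.

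**Proposition 5.** *We have $\kappa_\alpha=1$ for $\alpha\le1/2$. For $\alpha>1/2$,*
$$1<\kappa_\alpha\le1+\max_{s\ge0}\frac{s\,g'(s)}{g(s)}<\infty,\tag{7}$$
*and the middle inequality is an equality if $g$ is log-concave. As $\alpha\to1$,*
$$\kappa_\alpha\sim2\log\frac1{1-\alpha}.$$

The proof is in Appendix C.5. Ferreira and Simon (2024) show that $g$ is log-concave exactly when $\alpha\le\alpha_*=0.7716\ldots$, so (7) gives the value of $\kappa_\alpha$ throughout $(1/2,\alpha_*]$.

### 3.4 Large-sample behaviour of the missing mass estimator

**Proposition 6.** *Let $J\ge2$ and $\theta>-\alpha$. If $\alpha\le1/2$, then for every $m\ge1$,*
$$\sup_{\mathbf c:\ \min_jc_j=m}\{\theta+\alpha\tilde{\mathfrak k}(\mathbf c)\}=J(\theta+J\alpha-\alpha)\frac{(\theta+J\alpha)_{(m)}}{(\theta+J\alpha-\alpha)_{(m)}}.\tag{8}$$
*For every $\alpha\in(0,1)$, along the balanced sketches $c_j=n/J$,*
$$\lim_{n\to\infty}n^{1-\alpha}\,\tilde{\mathfrak p}_0(\mathbf c)=\alpha J^{1-\alpha}\,\frac{\int_0^\infty s^{a+J}g(s)^J\,\mathrm ds}{\int_0^\infty s^{a+J-1}g(s)^J\,\mathrm ds}.\tag{9}$$

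The proof is in Appendix C.6. By (8), the smallest counter caps the estimated distinct count, however large the sample.

Favaro and Sesia (2022, Section 3.3) give the limit in (9) as $J^{1-\alpha}\Gamma(\theta+J\alpha-\alpha+1)/\Gamma(\theta+J\alpha)$. Their derivation sends the counters to infinity one at a time. The resulting constant is instead the coefficient of $n^\alpha$ in (8) at $m=n/J$. The two differ: for $\alpha=1/2$ we have $g(s)=e^{-s^2/4}$, so (9) equals $\Gamma(\theta+(J+1)/2)/\Gamma(\theta+J/2)$, which is smaller by a factor $\sqrt J$.

## 4 Numerical illustration

Take $\theta=0$, $J=10$ and $\mathbf c=(m,0,\dots,0)$. Equations (1) and (2) give the following values of $\tilde{\mathfrak k}(\mathbf c)$.

| $m$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| $\alpha=1/2$ | 1 | 1.091 | 1.102 | 1.106 | 1.107 | 1.111 |
| $\alpha=3/4$ | 1 | 1.231 | 1.207 | 1.180 | 1.164 | 1.111 |

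Another arrival in the occupied bucket has two effects. It may be a new symbol, but it is also evidence that the earlier arrivals were repeats. In the second row the latter effect prevails from the third arrival on.

The cumulative effect is moderate unless $\alpha$ is near one. For instance, (5) and (7) give $\kappa_{2/3}\approx1.18$.

## 5 Discussion

The discount is usually chosen to match the tail of the data. Our results show that it also decides whether the sketch estimator is monotone, as a count is. For $\alpha>1/2$, a falling estimate is normal behaviour under a correct model.

Several questions remain open. We kept $(\alpha,\theta)$ fixed and used one hash function, so empirical Bayes estimators and sketches with several rows are not covered. Theorem 4 excludes $\theta<0$. We do not know whether transfers order the whole posterior of $K_n$ when $\alpha\le1/2$, or whether Schur-concavity survives for $J=2$ when $\alpha>1/2$.

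## Appendix A: Generalized factorial coefficients

For $m\ge1$ put $\varepsilon_m=\alpha/(m-\alpha)$. Let $b_m(i)=i!\,\mathscr C(m,i+1)/\mathscr C(m,1)$ for $0\le i\le m-1$, and $b_m(i)=0$ otherwise. For $m\ge0$ let $\lambda_m=-g_m'/g_m$ and $H_m(x)=x\lambda_m(x)$.

For $m\ge1$ we have $g_m(x)=e^{-x}\sum_ib_m(i)x^i/i!$, and (1) gives
$$b_{m+1}(i)=(1-i\varepsilon_m)b_m(i)+i\varepsilon_mb_m(i-1),\qquad g_{m+1}=g_m\,(1+\varepsilon_mH_m).\tag{10}$$

The first lemma adapts the inductive method for log-concavity of triangular arrays (Sagan, 1988) to the decreasing part of each row.

**Lemma 7.** *Let $r_m(i)=b_m(i+1)/b_m(i)$ for $0\le i\le m-1$. For every $\alpha\in(0,1)$, $\min\{1,r_m(i)\}$ is nonincreasing in $i$. If $\alpha\le1/2$, then $r_m(i)\le1$ for all $i$.*

*Proof.* The case $m=1$ is trivial. Assume the first claim for $m$, and write $b=b_m$, $B=b_{m+1}$, $\varepsilon=\varepsilon_m$. We must show that $B(i)<B(i-1)$ implies $B(i-1)B(i+1)\le B(i)^2$. This is clear for $i=m$, so let $1\le i\le m-1$.

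Note that $(m-1)\varepsilon<1$. By (10),
$$B(i)-B(i-1)=(1-i\varepsilon)\{b(i)-b(i-1)\}+(i-1)\varepsilon\{b(i-1)-b(i-2)\}.$$
One of the two differences on the right is therefore negative. By the induction hypothesis, $\rho=b(i)/b(i-1)<1$, and moreover $b(i+1)\le\rho\,b(i)$ and $b(i-2)\le b(i-1)/\rho$.

We also have $(i+1)\varepsilon<1$. This needs checking only for $i=m-1$. In that case $\mathscr C(m,m)=\alpha^m$ and $\mathscr C(m,m-1)=\binom m2(1-\alpha)\alpha^{m-1}$ give $\rho=2\alpha/\{m(1-\alpha)\}$, and $\rho<1$ forces $m\varepsilon<1$.

With $d=\varepsilon(1/\rho-1)$, (10) now gives
$$\frac{B(i-1)}{b(i-1)}\le1+(i-1)d,\qquad\frac{B(i)}{b(i-1)}=\rho(1+id),\qquad\frac{B(i+1)}{b(i-1)}\le\rho^2\{1+(i+1)d\}.$$
The required inequality follows.

Finally, (10) gives $1-r_m(0)=\prod_{l=1}^{m-1}(1-\varepsilon_l)$, which is positive when $\alpha<1/2$. This proves the second claim for $\alpha<1/2$, and the case $\alpha=1/2$ follows by continuity. ∎

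**Lemma 8.** *For every $\alpha\in(0,1)$, the function $\lambda_m^+(x)=\max\{\lambda_m(x),0\}$ is nondecreasing in $x$ and nonincreasing in $m\ge0$. Moreover, there is $\xi_m\in[0,\infty)$ such that $g_m$ is nondecreasing on $[0,\xi_m]$ and decreasing on $[\xi_m,\infty)$.*

*Proof.* Since $g_0=g_1$, let $m\ge1$. Clearly $\lambda_m\le1$, and $\lambda_m(x)\to1$ as $x\to\infty$. For $\lambda\in[0,1)$,
$$e^xg_m(x)\{\lambda-\lambda_m(x)\}=\sum_{i=0}^{m-1}b_m(i)\{r_m(i)-(1-\lambda)\}\frac{x^i}{i!}.$$
By Lemma 7, the coefficients are nonnegative below some index $i_0$ and negative from $i_0$ on. The polynomial divided by $x^{i_0}$ is therefore nonincreasing, so $\{x>0:\lambda_m(x)>\lambda\}$ is a half-line. Hence $\lambda_m^+$ is nondecreasing, and we take $\xi_m=\inf\{x>0:\lambda_m(x)>0\}$.

By (10), $\lambda_{m+1}=\lambda_m-\varepsilon_mH_m'\,g_m/g_{m+1}$. On $[\xi_m,\infty)$ we have $H_m'\ge0$, so $\lambda_{m+1}\le\lambda_m$ there. If $\xi_m>0$, this gives $\lambda_{m+1}^+(\xi_m)=0$, and then $\lambda_{m+1}^+=0$ on $[0,\xi_m]$ by monotonicity. ∎

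## Appendix B: Behaviour for large counters

With $x=u^\alpha$,
$$e^{-x}Q_m(x)=u^m\int_0^\infty t^me^{-ut}f_\alpha(t)\,\mathrm dt.\tag{11}$$
Indeed, the two sides agree for $m=0$, and the operator $m-u\,\mathrm d/\mathrm du$ takes each from $m$ to $m+1$. Substituting (5) gives, for $m\ge1$,
$$g_m(x)=\mathbb E[g(xG_m^{-\alpha})],\qquad G_m\sim\mathrm{Gamma}(m-\alpha,1).\tag{12}$$
Put $\bar g_m(s)=g_m(m^\alpha s)$, $\bar H_m(s)=H_m(m^\alpha s)$ and $q=1/(1-\alpha)$.

**Lemma 9.** *We have $\bar g_m\le\sup g$, and $\bar g_m\to g$ with two derivatives, locally uniformly on $[0,\infty)$. The function $g$ is unimodal. There are positive constants $m_0$, $D$ and $\delta$, depending only on $\alpha$, such that:*

*(a) $\bar H_m(s)\ge s/D-D$ for all $s\ge0$ and $m\ge1$;*

*(b) $|\bar H_m(s)|\le D(1+s^q)$ and $\bar g_m(s)\le De^{-s/D}$ for all $s\ge0$ and $m\ge m_0$;*

*(c) if $\alpha>1/2$, then $\bar H_m'\le-\gamma/2$ on $[0,\delta]$ for all $m\ge m_0$.*

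*Proof.* The variables $Y_m=(m/G_m)^\alpha$ tend to 1 in $L^2$. By (12), $\bar g_m^{(i)}(s)=\mathbb E[Y_m^ig^{(i)}(sY_m)]$ for $i\le2$ and large $m$. Each $g^{(i)}$ is bounded and uniformly continuous, which gives the convergence. Unimodality passes to the limit from Lemma 8. Part (c) follows because $-sg'(s)/g(s)$ has derivative $-\gamma$ at zero.

Choose $s_1>0$ with $g'(s_1)<0$, and let $\bar\lambda_m=-\bar g_m'/\bar g_m$. For large $m$, $|\bar\lambda_m|$ is uniformly bounded on $[0,s_1]$. By Lemma 8, $\bar\lambda_m$ is nondecreasing and uniformly bounded below by a positive constant on $[s_1,\infty)$. This proves (a) for large $m$, and the bound on $\bar g_m$ in (b). For the finitely many other $m$, (a) holds because $\lambda_m$ is continuous on $[0,\infty)$ and tends to 1.

Finally, for $s\ge s_1$ and $m$ so large that also $\Pr[Y_m\le2]\ge1/2$,
$$0\le\bar H_m(s)\le\int_s^{2s}\bar\lambda_m=\log\frac{\bar g_m(s)}{\bar g_m(2s)}\le\log\frac{2\sup g}{\min_{[0,4s]}g}=O(s^q).\qquad∎$$

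Unimodality and $g(0)=1$ give $g(ts)\ge\min\{1,g(s)\}$ for $t\in[0,1]$. Hence
$$g(s)/g(ts)\le\sup g,\tag{13}$$
and the integral in (6) is well defined, with values in $[-\infty,\infty)$.

## Appendix C: Proofs

### C.1 Proof of Theorem 1

(i) By Lemma 7, $r_m$ is nonincreasing and at most 1. Thus $b_m$, and with it $\mathscr C(m,\cdot)$, is log-concave without internal zeros. Moreover,
$$\frac{b_{m+1}(i)}{b_m(i)}=1+i\varepsilon_m\Big(\frac1{r_m(i-1)}-1\Big)$$
is nondecreasing in $i$; it equals 1 at $i=0$ and $+\infty$ at $i=m$. So $\mathscr C(m,\cdot)$ is below $\mathscr C(m+1,\cdot)$ in the likelihood ratio order, and this is trivially true for $m=0$ as well. This ordering also follows from Pétréolle and Sokal (2021, Theorem 1.1).

Convolution with a log-concave sequence without internal zeros preserves the likelihood ratio order (Karlin, 1968; Shaked and Shanthikumar, 2007, Section 1.C). So does multiplication by $\Gamma(a+k)J^{-k}$. By (2), the claim holds for a single insertion, and hence for all $\mathbf c\le\mathbf c'$.

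(ii) A function $f$ on $(0,\infty)$ is hyperbolically completely monotone (HCM) if, for every $u>0$, $f(uv)f(u/v)$ is completely monotone in $v+1/v$. It is immediate that multiplication by $t^me^{-u_0t}$ preserves this property. We use two known results.

- The density $f_\alpha$ is HCM for $\alpha\le1/2$ (Bosch and Simon, 2016).
- An HCM density is a generalized Gamma convolution. That is, its Laplace transform $\phi$ satisfies $-\phi'(v)/\phi(v)=d+\int(v+y)^{-1}U(\mathrm dy)$ for $v>0$, with $d\ge0$ and $U$ a positive measure on $(0,\infty)$ (Bondesson, 1992, Theorem 5.1.2).

Let $\phi_m(u)$ be the integral in (11), and put $\rho_m=\phi_{m+1}/\phi_m=-\phi_m'/\phi_m$. For any $u>u_0>0$, the two results give
$$\rho_m(u)=d+\int\frac{U(\mathrm dy)}{u-u_0+y}.$$
By the Cauchy-Schwarz inequality, $2(\rho_m')^2\le\rho_m\rho_m''$, so $1/\rho_m$ is concave. Since $\rho_m'/\rho_m=\rho_m-\rho_{m+1}$, the ratio
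$$\rho_{m+1}/\rho_m=1+(1/\rho_m)'$$
is nonincreasing in $u$.

Now let $c_i\ge c_j+2$ and $\mathbf c'=\mathbf c-\mathbf e_i+\mathbf e_j$. By (3) and (11), $\pi_{\mathbf c'}/\pi_{\mathbf c}$ is proportional to $\rho_{c_j}/\rho_{c_i-1}$ evaluated at $x^{1/\alpha}$, which is nondecreasing. The claims for the two estimators follow from (4). By the Beta posterior and (1),
$$\mathbb E[\mathfrak p_{0,n}^{\,l}\mid\mathbf C_n]=\frac{\mathbb E[(\theta+\alpha K_n)_{(l)}\mid\mathbf C_n]}{(\theta+n)_{(l)}}=\frac{\mathbb E[Q_l(JZ)\mid\mathbf C_n]}{(\theta+n)_{(l)}}.$$
Since $Q_l$ is increasing, the claim for the moments follows too. ∎

### C.2 Proof of Theorem 2

(i) Let $A\ge m_0$ and $m=c_j\ge A\{1+\operatorname{med}(\mathbf c)\}$. Let $Z\sim\pi_{\mathbf c}$ and $S=Z/m^\alpha$. By (10), $\pi_{\mathbf c+\mathbf e_j}\propto\pi_{\mathbf c}\,(1+\varepsilon_mH_m)$. It therefore suffices to show that
$$\operatorname{Cov}(S,\bar H_m(S))<0.$$

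*Moment inequalities.* Put $\tau=a+J_+(\mathbf c)+DJ$ and $V=\sum_{i=1}^J\{H_{c_i}(Z)+D\}$. Integrating the derivative of $x^{k+1}\pi_{\mathbf c}(x)$ over $(0,\infty)$ gives
$$\mathbb E[S^kV]=(\tau+k)\,\mathbb E[S^k],\qquad k\ge0.\tag{14}$$
By Lemma 9(a) and $H_0=H_1$, every term of $V$ is nonnegative. At least $J/2$ counters satisfy $\max\{c_i,1\}\le m/A$, so $V\ge JA^\alpha S/(2D)$. Consequently,
$$\mathbb E[S^{k+1}]\le\frac{2D(\tau+k)}{JA^\alpha}\,\mathbb E[S^k].\tag{15}$$
Next, (14) and $(\mathbb E[SV])^2\le\mathbb E[V]\,\mathbb E[S^2V]$ give $(\tau+1)^2(\mathbb E[S])^2\le\tau(\tau+2)\mathbb E[S^2]$. Equivalently,
$$\mathbb E[S^2]\le(\tau+1)^2\operatorname{Var}(S).\tag{16}$$

*The covariance.* Write $\bar H_m=F+R$, where $F=\bar H_m$ on $[0,\delta]$ and $F$ continues linearly with slope $-\gamma/2$. By Lemma 9(c), $F(s)+\gamma s/2$ is nonincreasing, so
$$\operatorname{Cov}(S,F(S))\le-\frac\gamma2\operatorname{Var}(S).$$

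The remainder $R$ vanishes on $[0,\delta]$. By Lemma 9(b), there is $D_1$, depending only on $\alpha$, such that $|R(s)|\le D_1(s/\delta)^l$ for all $s\ge0$ and all $l\ge q$.

Take $l=J+\lceil q\rceil$. Then $\tau+l\le D_2J$, with $D_2$ depending only on $(\alpha,\theta)$. Put $\zeta=2DD_2/(\delta A^\alpha)$, and take $A$ large enough that $\zeta<1$. Applying (15) for $k=2,\dots,l$, and then (16), we obtain
$$\operatorname{Cov}(S,R(S))\le\frac{2D_1}{\delta^l}\mathbb E[S^{l+1}]\le\frac{2D_1}{\delta}\zeta^{l-1}\mathbb E[S^2]\le\frac{2D_1D_2^2}{\delta}\,J^2\zeta^J\operatorname{Var}(S).$$
As $A\to\infty$, $\sup_{J\ge1}J^2\zeta^J\to0$. For $A$ large, depending only on $(\alpha,\theta)$, the two covariances therefore have a negative sum.

(ii) By (12), $m^\alpha\{g_m(x)-1\}\to\gamma x$, and this quantity is bounded in absolute value by a constant multiple of $x$ for large $m$. Also $g_m\le\sup g$. Let $Z_0$ be Gamma with shape $a+2$ and rate $J-2$. Dominated convergence in (3) gives, for positive integers $u$ and $v$,
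$$z(um,vm,0,\dots,0)=\mathbb E[Z_0]+\gamma\operatorname{Var}(Z_0)(u^{-\alpha}+v^{-\alpha})m^{-\alpha}+o(m^{-\alpha}).$$
The claim follows from $\gamma>0$ and $2\cdot2^{-\alpha}<3^{-\alpha}+1$. ∎

### C.3 Proof of Corollary 3

Let $M$ be the median of the final sketch. The median never decreases along the stream. By Theorem 2(i), an insertion can fail to lower the estimate only if it finds its counter below $A(1+M)$. This happens at most $A(1+M)$ times in each occupied bucket. At most $\min\{J,K_n\}$ buckets are occupied, so there are at most $A(K_n+JM)$ such insertions.

At least $J/2$ final counters are at least $M$, and at least $J/4$ of those buckets contain no deleted symbol. Hence $JM\le4T_n$, which proves the bound.

For i.i.d. data, take a finite set $B$ of symbols with probability greater than $1-\eta$. Once $\lfloor J_n/4\rfloor\ge|B|$, both $T_n$ and $K_n-|B|$ are at most the number of data points outside $B$. Since $\eta>0$ is arbitrary, the strong law of large numbers gives $(K_n+4T_n)/n\to0$ almost surely. ∎

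### C.4 Proof of Theorem 4

For a positive function $f$ on $(0,\infty)$, write $\operatorname{mean}(f)=\int xf/\int f$.

**Lemma 10.** *Let $\pi$ and $\varphi$ be positive densities on $(0,\infty)$ with the same finite mean, and let $L=\pi/\varphi$ be log-concave. If $\Omega$ is positive, bounded, continuous and nondecreasing on $[0,\infty)$, then $\operatorname{mean}(\pi\Omega)\le\operatorname{mean}(\varphi\Omega)$.*

*Proof.* Let $z^\circ$ be the common mean, and let $z^*=\operatorname{mean}(\varphi\Omega)\ge z^\circ$. Put $v=\min\{1,L(z^*)\}$ and
$$F(y)=\int_y^\infty(x-z^*)\{v-L(x)\}\varphi(x)\,\mathrm dx.$$
We claim that $F\ge0$. We have $F(0)=(z^*-z^\circ)(1-v)\ge0$ and $F(\infty)=0$. The set $\{L\ge v\}$ is an interval containing $z^*$. Therefore $F$ first increases and then decreases on each of $[0,z^*]$ and $[z^*,\infty)$, and it remains to check that $F(z^*)\ge0$.

If $v=1$, then $F(z^*)=\int(x-z^*)_+(\varphi-\pi)$. The means agree and $\varphi-\pi$ has sign pattern $+,-,+$. So $\varphi$ dominates $\pi$ in the convex order (Shaked and Shanthikumar, 2007, Section 3.A), and $F(z^*)\ge0$.

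If $v<1$, Jensen's inequality gives $\log L(z^\circ)\ge\int\pi\log L\ge0$, so $L(z^\circ)>L(z^*)=v$. By log-concavity, $L\le v$ on $[z^*,\infty)$, and again $F(z^*)\ge0$.

Since $\int(x-z^*)\varphi\Omega=0$, Fubini's theorem now gives
$$-\int(x-z^*)\pi\Omega=\Omega(0)F(0)+\int F\,\mathrm d\Omega\ge0.\qquad∎$$

*Upper bound.* Factor $g_m=\Omega_m\Delta_m$, where
$$\Omega_m(x)=g_m(\min\{x,\xi_m\}),\qquad\Delta_m(x)=\exp\Big(-\int_0^x\lambda_m^+\Big).$$
By Lemma 8, $\Omega_m$ is nondecreasing, $\Delta_m$ is log-concave, and $\Delta_m/\Delta_{m'}$ is nonincreasing for $m\le m'$.

Let $\mathbf c\le\mathbf c'$, and put $\sigma=a+J_+(\mathbf c')$ and $\Omega=\prod_j\Omega_{c_j}$. Let $\pi$ be the density proportional to $x^{\sigma-1}\prod_j\Delta_{c_j'}(x)$, with mean $z^\circ$. Let $\varphi$ be the Gamma density with shape $\sigma$ and mean $z^\circ$.

Then $\pi_{\mathbf c'}/\pi$ is nondecreasing, $\pi_{\mathbf c}/(\pi\Omega)$ is nonincreasing, and $\pi/\varphi$ is log-concave. Using Lemma 10, we obtain
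$$z(\mathbf c')\ge z^\circ,\qquad z(\mathbf c)\le\operatorname{mean}(\pi\Omega)\le\operatorname{mean}(\varphi\Omega)=:z^*.$$
By (4), it suffices to show that $z^*/z^\circ\le\kappa_\alpha$.

Let $W$ have density $\pi^*\propto\varphi\Omega$, and let $t\in(0,1)$. The function $t\pi^*(tx)$ is also a density, so $\mathbb E\log\{\pi^*(W)/(t\pi^*(tW))\}\ge0$. Written out, this is
$$(1-t)\frac{z^*}{z^\circ}\le\log\frac1t+\frac1\sigma\sum_{j:\,c_j\ge1}\mathbb E\log\frac{\Omega_{c_j}(W)}{\Omega_{c_j}(tW)}.\tag{17}$$

For $m\ge1$ and $y\ge0$, let $\mu_{m,y}$ be the law of $yG_m^{-\alpha}$ reweighted by $g(\cdot)/g_m(y)$. By (12) it is a probability measure, and
$$\frac{g_m(ty)}{g_m(y)}=\int\frac{g(ts)}{g(s)}\,\mu_{m,y}(\mathrm ds).$$
With $y=\min\{W,\xi_m\}$, the monotonicity of $\Omega_m$ and Jensen's inequality give
$$\log\frac{\Omega_m(W)}{\Omega_m(tW)}\le\log\frac{g_m(y)}{g_m(ty)}\le\int\log\frac{g(s)}{g(ts)}\,\mu_{m,y}(\mathrm ds).$$

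Because $\theta\ge0$, the sum in (17) has at most $\sigma$ terms. The measure $\sigma^{-1}\sum_{j:c_j\ge1}\mathbb E[\mu_{c_j,\min\{W,\xi_{c_j}\}}]$ therefore has mass at most one. Complete it to a probability measure $\mu$ by adding an atom at zero, where $\log\{g(s)/g(ts)\}$ vanishes. This $\mu$ does not depend on $t$, and (17) yields
$$\frac{z^*}{z^\circ}\le\inf_{0<t<1}\frac1{1-t}\int\log\frac{g(s)}{t\,g(ts)}\,\mu(\mathrm ds)\le\kappa_\alpha.$$

*Lower bound.* Taking $\mathbf c=\mathbf c'$ shows that the supremum is at least 1. We may therefore assume $\kappa_\alpha>1$, and fix $1<\kappa'<\kappa''<\kappa_\alpha$.

The function $\Phi(s,t)=(1-t)^{-1}\log\{g(s)/g(ts)\}$ extends continuously to $[0,\infty)\times[0,1]$. It is bounded above: by $2\log\sup g$ for $t\le1/2$, using (13), and by $2\max_yyg'(y)/g(y)$ for $t\ge1/2$. This maximum is finite because $g$ is eventually decreasing.

Take a nearly optimal $\mu$ in (6). Moving its far tail to the origin lowers $\int\Phi\,\mathrm d\mu$ by an arbitrarily small amount, uniformly in $t$. By uniform continuity on compact sets, we may then replace it by a uniform measure on finitely many positive points, repetitions allowed. So there are $s_1,\dots,s_d>0$ such that
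$$\sum_{i=1}^d\log\frac{g(s_i)}{t\,g(ts_i)}\ge d\kappa''(1-t),\qquad0<t<1.\tag{18}$$

Let $J=d(N+1)$. Let $\mathbf c$ have $d$ empty buckets and, for each $i$, have $N$ counters equal to $m_i=\lceil(\kappa'N/s_i)^{1/\alpha}\rceil$. By (3), the posterior density of $Z/(\kappa'N)$ is proportional to $t^{a-1}e^{N\ell_N(t)}$, where
$$\ell_N(t)=d\log t-d\kappa't+\sum_i\log g_{m_i}(\kappa'Nt).$$
Define $\ell$ in the same way, with $g(s_it)$ in place of $g_{m_i}(\kappa'Nt)$. By Lemma 9, $\ell_N-\ell\to0$ uniformly on $(0,1]$. By (18), $\ell(1)-\ell(t)\ge d(\kappa''-\kappa')(1-t)$.

Fix $\eta\in(0,1)$. The integral of $t^{a-1}e^{N\ell_N(t)}$ over $(0,1-\eta]$ is at most
$$\exp\Big\{(N-1)\sup_{t\le1-\eta}\ell_N(t)\Big\}\int_0^1t^{a-1}e^{\ell_N(t)}\,\mathrm dt,$$
and the last integral is bounded in $N$. This is exponentially smaller than the integral over a short enough interval $[1-\eta',1]$. The posterior mass of $(0,1-\eta]$ thus tends to zero, and $\liminf_Nz(\mathbf c)/N\ge\kappa'$.

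Now keep $N$ fixed, and obtain $\mathbf c'$ by letting all nonzero counters tend to infinity. Since $g_m\to1$ pointwise and boundedly, $z(\mathbf c')$ tends to $N+a/d$, the mean of the Gamma law with shape $a+dN$ and rate $d$. By (4), the supremum in the theorem is at least $\kappa'$. Letting $\kappa'\uparrow\kappa_\alpha$ completes the proof. ∎

### C.5 Proof of Proposition 5

By Theorems 1, 2 and 4, $\kappa_\alpha=1$ for $\alpha\le1/2$ and $\kappa_\alpha>1$ otherwise.

Let $B=\max_ssg'(s)/g(s)$, attained at $s^*$. Then $\log\{g(s)/(tg(ts))\}\le(1+B)\log(1/t)$, and letting $t\to1$ in (6) gives (7). If $g$ is log-concave, so is $sg(s)$, and hence
$$\log\frac{g(s^*)}{t\,g(ts^*)}\ge(1-t)(1+B).$$
The point mass at $s^*$ then attains the bound.

For the asymptotics, put $\beta=1-\alpha\to0$ and $L=\log(1/\beta)$. Let $M$ have density $\hat g=g/\Gamma(\beta)$. By the moment formula of Section 2.3, the characteristic function $\chi$ of $\log M$ satisfies
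$$e^{-\pi\beta|\omega|}\le|\chi(\omega)|^2=\frac{\sinh(\pi\alpha\omega)}{\alpha\sinh(\pi\omega)}\le\frac1\alpha e^{-\pi\beta|\omega|}.$$
The supremum of the density of $\log M$ lies between $(2\pi)^{-1}\int|\chi|^2$ and $(2\pi)^{-1}\int|\chi|$. Hence $\sup_ss\hat g(s)\asymp\beta^{-1}$. Since $\Gamma(\beta)\sim1/\beta$, we get $\sup_ssg(s)\asymp\beta^{-2}$.

Fix $\eta\in(0,1/2)$. The moment formula gives $\mathbb E[(M-1)^2]=O(\beta)$, so $\Pr[|M-1|\ge\eta/2]=O(\beta)$. For small $\beta$, there is thus a point $s'$ within $\eta/2$ of 1 with $\hat g(s')\ge1$.

If $|s-1|\ge\eta$, unimodality gives $\hat g\ge\min\{\hat g(s),1\}$ between $s$ and $s'$, so
$$\min\{\hat g(s),1\}\,(|s-1|-\eta/2)=O(\beta).$$
Therefore $(1+s)g(s)=O(1)$ uniformly on $|s-1|\ge\eta$. The maximum of $sg(s)$ is then attained in $(1-\eta,1+\eta)$, and $\sup g\asymp\beta^{-2}$.

Taking $t=1/L$ in (6) and using (13) gives $\kappa_\alpha\le(2+o(1))L$.

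Conversely, let $\lambda=2(1-\eta)L$, and let $s_\lambda$ maximize $sg(s)e^{-\lambda s}$. The maximum is at least a constant times $\beta^{-2\eta^2}$, which diverges, so $s_\lambda\ge1-\eta$ for small $\beta$. By maximality,
$$\log\frac{g(s_\lambda)}{t\,g(ts_\lambda)}\ge\lambda s_\lambda(1-t),\qquad0<t<1.$$
Thus $\kappa_\alpha\ge\lambda s_\lambda\ge2(1-\eta)^2L$, and $\eta$ is arbitrary. ∎

### C.6 Proof of Proposition 6

By Theorem 1(i) and symmetry, the supremum in (8) is the limit obtained by keeping $c_1=m$ and letting the other counters tend to infinity. Put $t=a+J-1>0$. By dominated convergence in (3), $z(\mathbf c)$ tends to the mean of the density proportional to $x^{t-1}e^{-x}Q_m(x)$. By (1),
$$\int_0^\infty x^{t-1}e^{-x}Q_m(x)\,\mathrm dx=\Gamma(t)(\alpha t)_{(m)}.$$
That mean is therefore $t(\alpha t+\alpha)_{(m)}/(\alpha t)_{(m)}$, and (4) gives (8).

If all counters equal $m=n/J$, the posterior density of $Z/m^\alpha$ is proportional to $s^{a+J-1}\bar g_m(s)^J$. Lemma 9(b), dominated convergence and (4) give (9). ∎
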